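# When Is Greedy Optimal under a Changing Budget? A Classification for Two-State Restless Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether greedy allocation remains optimal in a two-state *restless bandit* (RB) when the budget changes between rounds. Xu et al. (2026) treat identical agents under a constant budget, ranking them by their one-step incremental reward $I(s)$. We find a sharp threshold. If $|I(0)-I(1)|$ is at most the reward gap between the two states, greedy is optimal under every budget process, and its order remains optimal among identical agents inside any heterogeneous RB. Above the threshold, some budget calendar makes greedy the worst of all policies. We also determine exactly which agents admit greedy optimality under all shrinking budgets, and which under all growing budgets. Budgets that grow at a nondecreasing rate are always safe, although a single increase can be harmful. The proof above the threshold exchanges two excursions of the population process.

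## 1 Introduction

Restless bandits model the repeated allocation of a limited intervention among agents whose states evolve whether or not they are treated (Whittle, 1988). Planning is PSPACE-hard in general (Papadimitriou and Tsitsiklis, 1999), and most guarantees require a large population (Weber and Weiss, 1990; Verloop, 2016).

Theorem 3.1 of Xu et al. (2026) is an exception. It states that, for identical two-state agents and a constant budget, treating the agents with the largest one-step gain is optimal for every population size and horizon. They give counterexamples with three states and with two agent types.

We examine the remaining hypothesis: *does the budget have to be constant?* The greedy ranking does not involve the budget, so one might expect this hypothesis to be harmless. It matters for programs that are piloted, expanded or phased out. It also matters when the total budget is fixed, because the share received by one class in a mixed population fluctuates.

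To state the answer, normalize the rewards to $R(s)=s$, label the actions so that $I(0)\ge I(1)$, and put
$$\kappa=I(0)-I(1),\qquad \alpha=P_0(1,0),\qquad \varepsilon=P_1(0,0).$$
Thus $\alpha$ is the probability that an untreated good agent turns bad, and $\varepsilon$ is the probability that a treated bad agent stays bad.

| Class of budget calendars | Greedy is optimal throughout the class, for all population sizes, horizons and initial states |
|---|---|
| Arbitrary | if and only if $\kappa\le1$ |
| Nonincreasing | if and only if $\kappa\le1$ |
| Nondecreasing | if and only if $\kappa\le1$, or $\alpha=0$, or $\varepsilon\le\alpha$ |
| Nondecreasing, with nondecreasing increments | always |
| Arbitrary, when budget may be left unspent | always |

We make three contributions.

- **A Sharp Threshold:** $\kappa\le1$ is necessary and sufficient for greedy optimality under arbitrary budgets, including budgets that depend on the agents' states (Theorem 3.1).
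- **An Exact Rule for Heterogeneous Populations:** the same threshold decides whether the greedy order among identical agents is optimal regardless of who else competes for the budget (Corollary 3.2).
- **A Classification above the Threshold:** we settle monotone calendars when $\kappa>1$ (Theorems 4.1 and 4.2). This is the main technical part, since an additional good agent can then lower the total reward.

### 1.1 Additional Related Work

**Fully Observed Two-State Agents.** The closest work is Xu et al. (2026). Section 3 builds on their method of exchanging the actions of two agents and bounding differences of the value function. The regime $\kappa>1$ lies in Case 4 of their proof. They treat that case for two agents through a $2\times2$ recursion, with one eigenvalue bound checked numerically, and assert that the calculation extends to more agents. Our argument in this regime is independent of theirs. Specialized to constant budgets, it supplies a full proof of that case.

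**Myopic Sensing.** Exact optimality of myopic policies is known for partially observed, positively correlated channels (Ahmad et al., 2009; Ahmad and Liu, 2009), including some models with time-varying parameters (Liu et al., 2021). There the action changes what is observed, whereas here it changes the transitions. Niño-Mora (2026) surveys such results.

**Varying Budgets.** Hu and Frazier (2017) give an asymptotically optimal finite-horizon index policy. Rodriguez Diaz et al. (2023) design algorithms that move budget between rounds. Our concern is exact optimality at every population size.

**Interchange Arguments.** Lemma C.2 is a variant of the likelihood-ratio interchange inequalities of Shanthikumar and Yao (1991). Cutting a path at its crossing times follows the classical use of ladder variables (Feller, 1971, Chapter XII).

## 2 Two-State Restless Bandits with a Changing Budget

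Sec. 2.1 describes budgets fixed in advance. Sec. 2.2 allows them to be random or controlled.

### 2.1 Budget Calendars

There are $M$ identical agents with observed states in $\{0,1\}$ and known transition matrices $P_0$ (untreated) and $P_1$ (treated). Given the actions, agents move independently. We assume $R(1)>R(0)$ and normalize to $R(s)=s$.

A *calendar* is a sequence $B_0,\dots,B_{T-1}$ in $\{0,\dots,M\}$. Exactly $B_t$ agents are treated in round $t$, and the objective is
$$\max_{\boldsymbol\pi}\ \mathbb E_{\boldsymbol\pi}\Big[\sum_{t=0}^T\sum_{m=1}^M s_t^m\ \Big|\ \boldsymbol s_0\Big].$$
We call a policy optimal if it attains this maximum from every initial state. Define
$$I(s)=P_1(s,1)-P_0(s,1),\qquad \lambda_a=P_a(1,1)-P_a(0,1).$$
Then $\kappa=I(0)-I(1)=\lambda_0-\lambda_1$. We assume $\kappa\ge0$. The other case follows by swapping the action labels, which replaces $B_t$ by $M-B_t$.

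The *greedy policy* treats agents in state 0 first. An *exchange* moves a treatment from an agent in state 1 to an untreated agent in state 0. Finitely many exchanges turn any allocation into a greedy one.

When $\lambda_0>0>\lambda_1$, we write
$$c=\lambda_0,\qquad \delta=-\lambda_1,\qquad \rho_T=\delta\sum_{i=0}^{T-2}c^i-1.$$
The condition $\kappa>1$ forces this sign pattern. Under this sign pattern, $\kappa\le1$ implies $\rho_T\le0$ for all $T$, and $\kappa>1$ implies $\rho_T>0$ for all large $T$.

### 2.2 Environments

An *environment* is a finite, possibly time-dependent MDP that runs alongside the agents. Each of its actions $u$ carries a quota in $\{0,\dots,M\}$. In each round the planner sees all states, chooses $u$, and treats as many agents as the quota prescribes. The environment's feasible actions depend only on the time and its own state. Given that state and $u$, it moves independently of the agents. Its rewards are added to the objective.

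Calendars, Markovian random budgets, treatment costs and a total budget over the horizon are all environments. So are the remaining agents of a heterogeneous RB.

## 3 Optimality under Arbitrary Budgets

**Theorem 3.1 (Threshold).** *Fix a horizon $T$.*

*(a) Suppose that $\kappa\le1$, or that $\kappa>1$ and $\rho_T\le0$. For every $M$ and every environment, some optimal policy allocates every quota greedily. In particular, greedy is optimal under every calendar.*

*(b) Suppose that $\kappa>1$ and $\rho_T>0$. Under the calendar $(B,M,0,\dots,0)$ with $0<B<M$, greedy minimizes the objective. It is strictly suboptimal whenever both states are present initially.*

If treatment is harmful in neither state, then $I(0),I(1)\in[0,1]$, so part (a) applies.

**Corollary 3.2 (Heterogeneous Populations).** *Every finite-state, finite-horizon RB has an optimal policy that follows the greedy order within each class of identical two-state agents satisfying*
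$$|I(0)-I(1)|\le R(1)-R(0).$$
*Conversely, for each two-state agent violating this inequality, there is a constant-budget RB containing two copies of it in which every optimal policy violates their greedy order.*

**Corollary 3.3 (Optional Spending).** *Suppose that at most $B_t$ agents may be treated in round $t$. For all $P_0,P_1$ and every calendar, it is optimal to treat the agents with positive incremental reward, in decreasing order of $I$, up to the budget.*

**Theorem 3.1 Proof Sketch.** We bound the value of improving one agent's state by an interval that does not depend on the environment. An exchange changes the expected value by a linear combination of two such marginal values. When $\lambda_0$ and $\lambda_1$ have opposite signs, both coefficients are nonnegative. Otherwise one can be negative, but the interval is narrow enough to compensate. The proofs are in Appendices A and B.

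## 4 Optimality above the Threshold

When $\kappa>1$, treatment helps bad agents and harms good ones. Curing an agent today can then force a harmful treatment tomorrow. The next two theorems determine when this changes the optimal policy.

**Theorem 4.1 (Growing Budgets).** *Let $B_0\le\dots\le B_{T-1}$. Greedy is optimal if at least one of the following holds:*

1. *the increments $B_{t+1}-B_t$ are nondecreasing;*
2. *$\varepsilon\le\alpha$;*
3. *$\alpha=0$.*

Condition 1 places no restriction on the agents. It includes constant budgets and linear roll-outs.

**Theorem 4.2 (Failure in the Remaining Cases).** *Let $\kappa>1$. The constants in (a) and (b) depend only on $P_0,P_1,T$, and those in (c) only on $P_0,P_1$.*

*(a) If $\rho_T>0$, then for all large $M$ greedy loses $\Omega(M)$ under a calendar with a single decrease.*

*(b) If $\rho_T>0$ and $0<\alpha<\varepsilon$, the same holds under a calendar with a single increase.*

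*(c) If all transition probabilities are positive, there is an $n$ such that greedy loses $\Omega(MT)$ under a calendar of period $n$, for all $M\ge2$ and $T\in\{2n,3n,\dots\}$.*

Together with Section 3, these theorems prove the table in the introduction.

### 4.1 Marginal Costs

Assume $\kappa>1$. We count agents in state 0 as costs. The probabilities of being in state 0 next round are
$$P_0(1,0)=\alpha,\quad P_0(0,0)=\alpha+c,\quad P_1(0,0)=\varepsilon,\quad P_1(1,0)=\varepsilon+\delta.$$
Let $C_t(y)$ be the expected cost of greedy over rounds $t,\dots,T$ when $y$ agents are in state 0 at time $t$. Put $D_t(y)=C_t(y+1)-C_t(y)$ for $0\le y\le M-1$, so $D_T\equiv1$.

If one agent's probability of moving to state 0 rises by $x$, then by independence
$$\mathbb E C_{t+1}\ \text{ changes by }\ x\,\mathbb E D_{t+1}(Y),\tag{1}$$
where $Y$ counts the other agents in state 0 at time $t+1$.

**Lemma 4.3.** *For $t<T$ and any calendar,*
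$$D_t(y)=\begin{cases}1+c\,\mathbb E D_{t+1}(Y),&y\ge B_t,\\ 1-\delta\,\mathbb E D_{t+1}(Y),&y<B_t.\end{cases}$$
*With $B=B_t$ and independent summands, $Y$ is distributed in these two cases as*
$$\mathrm{Bin}(B,\varepsilon)+\mathrm{Bin}(y-B,\alpha+c)+\mathrm{Bin}(M-1-y,\alpha),$$
$$\mathrm{Bin}(y,\varepsilon)+\mathrm{Bin}(B-1-y,\varepsilon+\delta)+\mathrm{Bin}(M-B,\alpha),$$
*respectively.*

*Proof.* List $y$ agents in state 0, then a tagged agent, then $M-1-y$ agents in state 1. Treating the first $B$ is greedy whichever state the tagged agent is in, and it treats that agent exactly when $y<B$. Apply (1) to the tagged agent. ∎

**Theorem 4.1 Proof Sketch.** The function $D_t$ can be negative. We show that it is nondecreasing, and that its mean is nonnegative under the most favorable one-step distribution. For the second claim we follow a tagged agent until it has been treated twice. The first treatment reverses the sign of its marginal cost, and the second restores it. We compare the second excursion with an independent copy of the first. Exchanging the two copies then cancels enough of the harmful contribution to close the induction (Appendix C).

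## 5 Examples

**A Deterministic Instance.** Let untreated agents keep their state and treated agents switch it. Take $M=3$ and the calendar $(2,2,0)$, with two agents initially in state 0. Under greedy, the numbers in state 0 at times $1,2,3$ are $0,2,2$. Treating one agent of each state in round 0, and acting greedily afterwards, gives $2,0,0$.

**A Pilot Followed by Expansion.** Take $\alpha=0.05$, $c=0.9$, $\varepsilon=0.2$ and $\delta=0.4$. Then $\kappa=1.3$ and $\rho_4=0.084$. Greedy is optimal under every constant budget and every linear roll-out. By Appendix A.2, it is suboptimal for $T\ge4$ and large $M$ if a fraction $1/34$ is treated in round 0 and a fraction $1/17$ afterwards.

**Discussions.** Each class of calendars in the table is closed under truncation. The positive results in the table therefore also hold for any nonnegative, nonincreasing weighting of the rounds, including geometric and hyperbolic discounting. We have not determined the optimal policy in general when greedy fails, or classified random budget processes for $\kappa>1$.

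# Appendix

## A Counter Examples

### A.1 Proof of Theorem 3.1(b)

Only round 0 offers a choice. Let $n_t$ be the number of agents in state 1. Then $\mathbb E n_2$ is affine in $\mathbb E n_1$ with slope $-\delta$. For $t\ge2$, $\mathbb E n_{t+1}$ is affine in $\mathbb E n_t$ with slope $c$. The objective is therefore a constant minus $\rho_T\,\mathbb E n_1$.

Each exchange raises $\mathbb E n_1$ by $\kappa$, so greedy minimizes the objective. If both states are present, a non-greedy allocation exists and is strictly better. ∎

### A.2 Proof of Theorem 4.2

**Parts (a) and (b).** Put $\xi(b)=\varepsilon b+\alpha(1-b)$. Suppose a fraction $y$ is in state 0 and a fraction $b$ is treated greedily. The next fraction in state 0 has variance at most $1/(4M)$ and mean
$$f_b(y)=\xi(b)+c(y-b)_++\delta(b-y)_+.$$
Suppose we can choose $b_0\in(0,1)$ and $b_1,\dots,b_{T-1}\in[0,1]$ with
$$\xi(b_0)<b_1,\qquad \xi(b_{t-1})\ge b_t\quad(2\le t\le T-1).\tag{2}$$
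Set $B_t=\lfloor Mb_t\rfloor$ and start with $B_0$ agents in state 0. Take $\eta\ge0$ with $\eta<\min(b_0,1-b_0)$ and $\xi(b_0)+\kappa\eta\le b_1$. Consider the policy that reverses $\lfloor\eta M\rfloor$ exchanges in round 0 and is greedy afterwards. For $\eta=0$ this is the greedy policy.

Since $f$ is Lipschitz in $(b,y)$, induction shows that the fraction in state 0 at time $t$ is within $O(M^{-1/2})$ in $L^1$ of $\bar y_t$, where
$$\bar y_1=\xi(b_0)+\kappa\eta,\qquad \bar y_{t+1}=f_{b_t}(\bar y_t).$$
Here $\bar y_1\le b_1$, and $\bar y_t\ge\xi(b_{t-1})\ge b_t$ for $2\le t<T$. Hence $\sum_{t=1}^T\bar y_t$ is affine in $\eta$ with slope $-\kappa\rho_T$. A fixed $\eta>0$ improves on greedy by $\kappa\rho_T\eta M-O(\sqrt M)$.

It remains to satisfy (2). Note that $\varepsilon\le1-\delta<1$.

For (a), take $b_0=b_1=b<1$ close enough to 1 that $\xi(b)<b$, and $b_t=0$ afterwards.

For (b), let $b=\alpha/(1-\varepsilon+\alpha)\in(0,1)$, so that $\xi(b)=b$. Take $b_0=b/2$ and $b_t=b$ for $t\ge1$. Since $\varepsilon>\alpha$, the function $\xi$ is strictly increasing, and so $\xi(b_0)<b$.

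**Part (c).** Let $q>0$ be the smallest transition probability, and put $\mu=\max(c,\delta)<1$. Lemma 4.3 gives $|D_t|\le1/(1-\mu)$. Repeat the block $(\lfloor M/2\rfloor,M,0,\dots,0)$ of length $n$. If a block starts at time $t$, then
$$D_{t+1}(y)\le1-\delta\sum_{i=0}^{n-3}c^i+\frac{\delta c^{n-2}}{1-\mu}\qquad\text{for all }y.$$
The right side tends to $1-\delta/(1-c)<0$. Fix $n$ for which it is negative, and call its value $-\rho$. By (1), reversing one exchange at the start of a block lowers $\mathbb E C_{t+1}$ by at least $\kappa\rho$.

The policy that treats state 1 first reverses $\min(y,M-y,\lfloor M/2\rfloor)$ exchanges. Fix $\lfloor M/2\rfloor$ disjoint pairs of agents. The number of reversals is at least the number of pairs containing both states, whose expectation is at least $q\lfloor M/2\rfloor$ at any time $t\ge1$. Telescoping $C_t$ along this policy shows that it improves on greedy by at least $(T/n-1)\kappa\rho q\lfloor M/2\rfloor$. ∎

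## B Technical Details in Section 3

Let $V_t(\boldsymbol s,z)$ be the optimal value function, where $z$ is the environment's state. It is symmetric in the agents. Let $L_t$ and $U_t$ be the smallest and largest change in $V_t$ caused by switching one agent from state 0 to state 1. Let $\mu_-\le\mu_+$ be the numbers $|\lambda_0|,|\lambda_1|$ in increasing order.

**Lemma B.1.** *Under the hypothesis of Theorem 3.1(a), $L_t\ge0$ for $1\le t\le T$. If $\lambda_0\lambda_1\ge0$, then also $(1-\mu_+)U_t\le(1-\mu_-)L_t$.*

*Proof.* We have $L_T=U_T=1$. Feasible actions do not depend on the agents' states. When comparing two states, we can therefore use the optimal action of either one in both. This gives
$$1+\min\lambda x\ \le\ L_t\le U_t\ \le\ 1+\max\lambda x,$$
with the extrema over $\lambda\in\{\lambda_0,\lambda_1\}$ and $x\in[L_{t+1},U_{t+1}]$. Write $n=T-t+1$.

**Case 1: $\lambda_0>0>\lambda_1$.** Here $\rho_T\le0$. Backward induction gives $U_t\le\sum_{i<n}c^i$ and, for $1\le t<T$,
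$$L_t\ge1-\delta U_{t+1}\ge-\rho_T\ge0.$$

**Case 2: $\lambda_0\ge\lambda_1\ge0$.** Induction gives $L_t\ge\sum_{i<n}\mu_-^i$ and $U_t\le\sum_{i<n}\mu_+^i$. Thus
$$(1-\mu_+)U_t\le1-\mu_+^n\le1-\mu_-^n\le(1-\mu_-)L_t.$$

**Case 3: $0\ge\lambda_0\ge\lambda_1$.** Define $\ell_0=u_0=0$, $\ell_{n+1}=1-\mu_+u_n$ and $u_{n+1}=1-\mu_-\ell_n$. Induction gives $0\le\ell_n\le L_t\le U_t\le u_n\le1$. The numbers $v_n=(1-\mu_-)\ell_n-(1-\mu_+)u_n$ satisfy
$$v_0=0,\qquad v_1=\mu_+-\mu_-,\qquad v_{n+2}=\mu_-\mu_+v_n.$$
They are therefore nonnegative. ∎

### B.1 Proof of Theorem 3.1(a)

It suffices to show that an exchange never lowers $\mathbb E V_{t+1}$ when all other actions are held fixed.

Let $F_k$ be this expectation given that $k$ of the two agents involved move to state 1. The differences $d_0=F_1-F_0$ and $d_1=F_2-F_1$ lie in $[L,U]=[L_{t+1},U_{t+1}]$. Write $q_{as}=P_a(s,1)$. The exchange gains $\gamma_0d_0+\gamma_1d_1$, where
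$$\gamma_0=(1-q_{00})(1-q_{11})-(1-q_{10})(1-q_{01}),\qquad \gamma_1=q_{10}q_{01}-q_{00}q_{11}.$$
These coefficients sum to $\kappa\ge0$.

If both are nonnegative, we are done because $L\ge0$. This covers $\lambda_0>0>\lambda_1$, since then $q_{01}\ge q_{00}$ and $q_{10}\ge q_{11}$.

Otherwise $\lambda_0\lambda_1\ge0$ and $\kappa=\mu_+-\mu_-$. In Case 2, both $q_{00}$ and $1-q_{01}$ are at most $1-\mu_+$. In Case 3, both $q_{11}$ and $1-q_{10}$ are. So in either case $\gamma_0,\gamma_1\ge-(1-\mu_+)$. Write the two coefficients as $-\nu$ and $\kappa+\nu$, with $0<\nu\le1-\mu_+$. The gain is at least
$$\kappa L-\nu(U-L)\ \ge\ (1-\mu_-)L-(1-\mu_+)U\ \ge\ 0.$$

When $\kappa=0$, the argument applies under both labelings of the actions, so ties may be broken arbitrarily. ∎

### B.2 Proofs of the Corollaries

**Corollary 3.2.** For one class, regard all other agents as the environment. By Appendix B.1, exchanges within the class preserve a maximizer of the Bellman equation. They leave all other agents' actions unchanged, so the classes can be handled one after another.

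For the converse, normalize as in Section 2 and choose $T$ with $\rho_T>0$. Take budget 2, two copies of the agent starting in different states, and two deterministic clock agents. A clock's state records the time and whether its last action followed its script. Following the script pays $K>2(T+1)$ per round, and deviating pays 0.

Use the scripts $(1,0,1,1,\dots)$ and $(0,0,1,1,\dots)$. Every optimal policy follows them, which leaves the calendar $(1,2,0,\dots,0)$ to the two copies. Theorem 3.1(b) now applies. ∎

**Corollary 3.3.** Here we keep the original action labels. Define $\widehat P_1(s,\cdot)=P_1(s,\cdot)$ if $I(s)>0$, and $\widehat P_1(s,\cdot)=P_0(s,\cdot)$ otherwise. The modified agent has incremental rewards $I(s)_+\in[0,1]$. With exact budgets, greedy is therefore optimal for it, and its value functions $\widehat V_t$ are nondecreasing for $t\ge1$ by Lemma B.1.

Any allocation of at most $B_t$ treatments can be padded to exactly $B_t$. In the modified model, the padded allocation gives every agent at least the original probability of reaching state 1. By backward induction, $\widehat V_t$ bounds the original optimal value from above. The stated policy has the same transitions as greedy in the modified model, so it attains this bound. ∎

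## C Technical Details in Section 4

We prove Theorem 4.1. By Theorem 3.1 we may assume $\kappa=c+\delta>1$, which gives
$$\alpha\le1-c<\delta.\tag{3}$$
An exchange lowers two probabilities of moving to state 0, from $(\alpha+c,\ \varepsilon+\delta)$ to $(\alpha,\varepsilon)$. It suffices to show that this never raises $\mathbb E C_{t+1}$, since $C$ then satisfies the Bellman equation.

We write $x_\pm=\max(\pm x,0)$ and use $\le_{\rm st}$ for the usual stochastic order.

### C.1 Reductions

**The case $\alpha=0$.** If $y<B_t$, then $Y\le B_t-1$ in Lemma 4.3. Since the calendar is nondecreasing, backward induction gives $D_t(y)=\sum_{i=0}^{T-t}(-\delta)^i\ge0$ for $y<B_t$. It also gives $D_t(y)\ge1$ for $y\ge B_t$. By (1), greedy is optimal. From now on, condition 1 or 2 of the theorem holds.

**Extreme budgets.** Rounds with $B_t=0$ form a prefix with no choices, which we discard.

Suppose $T'$ is the first round with $B_{T'}=M$. If $T'=0$, there are no choices at all. Otherwise, the cost from $T'$ onward is affine in the number of agents in state 0, with slope $\sum_{i=0}^{T-T'}(-\delta)^i\in[0,1]$. Up to a constant, the objective is then a convex combination of the objectives with horizons $T'$ and $T'-1$.

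We may therefore assume that $1\le B_t\le M-1$ for all $t$.

### C.2 A Representation by Coins

A *coin with means $(a,b)$* is a pair $e\le h$ of Bernoulli variables with $\mathbb Ee=a$ and $\mathbb Eh=b$. We call $e$ its low value and $h$ its high value.

For each $t<T$, *row $t$* consists of $p_t$ left coins with means $(\varepsilon,\varepsilon+\delta)$ and $M-1-p_t$ right coins with means $(\alpha,\alpha+c)$, except for one special coin:

- **Case I ($\alpha>\varepsilon$).** Set $p_t=B_t$. The first left coin has means $(\varepsilon,\alpha)$.
- **Case II ($\alpha\le\varepsilon$).** Set $p_t=B_t-1$. The first right coin has means $(\alpha,\varepsilon)$.

All coins are independent. For $i\ge0$ and $0\le j\le p_t$, let $N_t(i,j)$ be the sum of row $t$, using high values for the first $i$ right coins and the first $j$ left coins, and low values elsewhere. If $i$ exceeds the number of right coins, all of them are high. Define
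$$\Gamma_t(i,j)=\mathbb E D_{t+1}(N_t(i,j)),\qquad g_t=\Gamma_t(0,0).$$
Thus $\Gamma_{T-1}\equiv1$. We set $\Gamma_t\equiv0$ for $t\ge T$.

Let $\sigma(x)=c$ for $x>0$ and $\sigma(x)=-\delta$ for $x<0$. Set $\sigma(0)=c$ in Case I and $\sigma(0)=-\delta$ in Case II. Lemma 4.3 now reads
$$D_t(p_t+x)=1+\sigma(x)\,\Gamma_t(x_+,x_-),\qquad 0\le p_t+x\le M-1.\tag{4}$$

We will prove the following by backward induction on $0\le t\le T-1$:
$$(H_t):\qquad D_{t+1}\text{ is nondecreasing and }g_t\ge0.$$

These statements imply the theorem. Perform the two reductions of an exchange one at a time, and apply (1). Among the other $M-1$ agents, at least $B_t-1$ are treated and at least $M-1-B_t$ are untreated. Treated agents move to state 0 with probability at least $\varepsilon$, and untreated agents with probability at least $\alpha$. On the other hand,
$$N_t(0,0)\sim\mathrm{Bin}(B_t-1,\varepsilon)+\mathrm{Bin}(M-1-B_t,\alpha)+\mathrm{Bin}(1,\min(\alpha,\varepsilon)).$$
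Hence $Y\ge_{\rm st}N_t(0,0)$ in (1), and $\mathbb E D_{t+1}(Y)\ge g_t\ge0$.

### C.3 Two Comparison Lemmas

**Lemma C.1.** *For $0\le k\le t\le T-2$ and $i\ge0$,*
$$N_t(i,0)-p_{t+1}\le_{\rm st}N_k(i,0)-p_{k+1}.$$

*Proof.* Couple the first $p_k$ left coins and the first $M-1-p_t$ right coins of the two rows identically. Row $t$ has $p_t-p_k$ further summands, each of mean $\varepsilon$. Row $k$ has equally many, each of mean at least $\alpha$.

If $\varepsilon\le\alpha$, couple these monotonically and use $p_{t+1}\ge p_{k+1}$. If the increments are nondecreasing, use the fact that the further summands of row $t$ total at most $p_t-p_k\le p_{t+1}-p_{k+1}$. ∎

The next lemma lets us postpone high left coins to the following row.

**Lemma C.2 (Interchange).** *Let $(e_l,h_l)$ and $(e_l',h_l')$, $1\le l\le j$, be independent coins, where the two coins with index $l$ have the same law. Write $e,h,e',h'$ for the sums over $l$. Let $\phi:\mathbb Z\to\mathbb Z$ have increments in $\{0,1\}$, and let $\phi_0\in\mathbb Z$. Then*
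$$\max\{\phi(h)+e',\ \phi_0+e'\}\ \le_{\rm st}\ \max\{\phi(e)+h',\ \phi_0+e'\}.$$

*Proof.* Fix a level $r$. Put $F(u,v)=\mathbb I\{\phi(u)+v\le r\}$ and $G(w)=\mathbb I\{\phi_0+w\le r\}$. We must show
$$\mathbb E[F(h,e')G(e')]\ge\mathbb E[F(e,h')G(e')].$$
Replace the contribution $(h_l,e_l',e_l')$ to the three arguments by $(e_l,h_l',e_l')$, one index at a time. Condition on the coins with other indices.

Write $F_{uv}G_w$ for the integrand when the $l$-th contribution is $(u,v,w)$. The assumption on $\phi$ gives $F_{10}\ge F_{01}\ge F_{11}$, and clearly $G_0\ge G_1$. Put $a=\mathbb Ee_l$ and $d=\mathbb E(h_l-e_l)$. The replacement decreases the conditional expectation by
$$\begin{cases}0,&G_0=G_1=0,\\ d\,(F_{10}-F_{01}),&G_0=G_1=1,\\ d\,\big(F_{10}-(1-a)F_{01}-aF_{11}\big),&G_0=1,\ G_1=0.\end{cases}$$
Each quantity is nonnegative. ∎

### C.4 A One-Step Bound

The statement $(H_{T-1})$ holds because $D_T\equiv1$. Every suffix of the calendar satisfies the same hypotheses as the calendar itself. It therefore suffices to take $T\ge2$, assume $(H_1),\dots,(H_{T-1})$, and prove $(H_0)$.

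Under this assumption, $\Gamma_t$ is nonnegative and nondecreasing in both arguments for every $t\ge1$. By (4), $D_1$ is nondecreasing. Only $g_0\ge0$ remains to be shown.

For $1\le t<T$, $0\le j\le p_t$ and integers $x\ge-p_t$, define
$$\Theta_t^j(x)=\begin{cases}c\,\Gamma_t(x_+,\,j-x_-),&x>-j,\\ \sigma(0)\,g_t\,\mathbb I\{j=0\},&x=-j,\\ -\delta\,\Gamma_t(0,\,-x-j),&x<-j.\end{cases}$$
Set $\Theta_t^j\equiv0$ for $t\ge T$. Each $\Theta_t^j$ is nondecreasing in $x$, because both outer branches are nondecreasing and the middle value lies in $[-\delta g_t,cg_t]$.

**Lemma C.3.** *For $0\le k\le t\le T-2$, $i\ge0$ and $0\le j\le p_t$,*
$$\Gamma_t(i,j)\le1+\mathbb E\,\Theta_{t+1}^j\big(N_k(i,0)-p_{k+1}\big).$$

*Proof.* By Lemma C.1 and the monotonicity of $\Theta$, we may take $k=t$. Write $\Gamma=\Gamma_{t+1}$, $g=g_{t+1}$ and
$$X=N_t(i,0)-p_{t+1},\qquad X'=N_t(i,j)-p_{t+1}.$$
Then $X\le X'\le X+j$. By (4),
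$$\Gamma_t(i,j)-1=c\,\mathbb E[\Gamma(X'_+,0)-g]-\delta\,\mathbb E[\Gamma(0,X'_-)-g]+g\,\mathbb E\sigma(X').\tag{5}$$
We bound the three terms separately.

*First term.* We claim that
$$\mathbb E\,\Gamma(X'_+,0)\le\mathbb E\,\Gamma\big(X_+,(j-X_-)_+\big).\tag{6}$$
Condition on all coins except the first $j$ left coins of rows $t$ and $t+1$. Use the notation of Lemma C.2 for these coins, with primes for row $t+1$. Then $X=r+e$ and $X'=r+h$ for a constant $r$.

Also $N_{t+1}(u,0)=W(u)+e'$ for a fixed function $W$ with increments in $\{0,1\}$. Set
$$\phi(u)=W((r+u)_+)-(r+u)_-,\qquad \phi_0=W(0).$$
The function $\phi$ has increments in $\{0,1\}$, and
$$N_{t+1}(X'_+,0)=\max\{\phi(h)+e',\ \phi_0+e'\}.$$
Lowering at most $X_-$ of the $j$ high coins reduces their sum by at most $X_-$, and never below $e'$. Hence
$$N_{t+1}\big(X_+,(j-X_-)_+\big)\ge\max\{\phi(e)+h',\ \phi_0+e'\}.$$
Lemma C.2 and the monotonicity of $D_{t+2}$ give (6).

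*Second term.* Since $X'\le X+j$, we have $\Gamma(0,X'_-)\ge\Gamma(0,(X+j)_-)$.

*Third term.* On $\{X>-j\}$ we have $\sigma(X')\le c$. On $\{X<-j\}$ we have $\sigma(X')=-\delta$. If $X=j=0$, then $\sigma(X')=\sigma(0)$.

It remains to show that, for $j\ge1$, the event $\{X=-j\}$ contributes at most 0. On this event $X'\le0$, so the claim is immediate in Case II.

In Case I, condition on all of row $t$ except the high value of its first left coin. This fixes $X$. For $X'=0$, that coin must equal $(0,1)$, which has conditional probability at most $(\alpha-\varepsilon)/(1-\varepsilon)\le\alpha$. By (3), the conditional mean of $\sigma(X')$ is at most
$$c\alpha-\delta(1-\alpha)\le(1-\alpha)(\alpha-\delta)\le0.$$

Insert the three bounds into (5). On each of the events $\{X>-j\}$, $\{X=-j\}$ and $\{X<-j\}$, they sum to $\Theta_{t+1}^j(X)$. ∎

### C.5 Exchanging Two Excursions

Define a Markov chain by $X_0=0$ and
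$$X_{k+1}=N_k(X_k,0)-p_{k+1}.$$
Stop it at the first time $\tau\in\{1,\dots,T-1\}$ with $\sigma(X_\tau)<0$, and put $J=-X_\tau\in\{0,\dots,p_\tau\}$. If there is no such time, put $\tau=T$ and $J=0$. Before $\tau$ the chain is nonnegative. Let
$$w=c^{\tau-1}\le1,\qquad A=\mathbb E\sum_{k=0}^{\tau-1}c^k,\qquad Z=\mathbb E[w\,\Gamma_\tau(0,J)].$$
Iterating (4) up to time $\tau$ gives the identity
$$g_0=A-\delta Z.\tag{7}$$

Next we run the same chain from a later starting round. Fix $1\le s\le T-1$ and $0\le j\le p_s$. On $\{\tau>k\}$, Lemma C.3 gives
$$\Gamma_{s+k}(X_k,j)\le1+\mathbb E[\Theta^j_{s+k+1}(X_{k+1})\mid X_0,\dots,X_k].$$
This also holds when $s+k\ge T-1$, since then the left side is at most 1 and the $\Theta$ term vanishes. For $1\le k<\tau$, the definition of $\Theta$ gives $\Theta^j_{s+k}(X_k)=c\,\Gamma_{s+k}(X_k,j)$. Iterating, we obtain
$$\Gamma_s(0,j)\le A+\mathbb E[w\,\Theta^j_{s+\tau}(-J)].\tag{8}$$
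Inequality (8) holds trivially for $s\ge T$. We use it twice.

**First use: $j=0$.** Here $\Theta^0_{s+\tau}(-J)=-\delta\,\Gamma_{s+\tau}(0,J)$, and $g_s\ge0$ by the induction hypothesis. Therefore
$$\mathbb E[w\,\Gamma_{s+\tau}(0,J)]\le A/\delta\qquad\text{for every }s\ge1.\tag{9}$$

**Second use: $(s,j)=(\tau,J)$.** Let $(\tau',J',w')$ be an independent copy of $(\tau,J,w)$. Apply (8) conditionally on $(\tau,J)$, multiply by $w$, and take expectations. Since $w\le1$,
$$Z\le A+\mathbb E\big[ww'\,\Theta^J_{\tau+\tau'}(-J')\big].$$
The factor $\Theta^J_{\tau+\tau'}(-J')$ takes three forms:

- If $J>J'$, it equals $c\,\Gamma_{\tau+\tau'}(0,J-J')$.
- If $J<J'$, it equals $-\delta\,\Gamma_{\tau+\tau'}(0,J'-J)$.
- If $J=J'$, it is at most 0. It can be nonzero only if $J=0$ and $\tau<T$, which forces $\sigma(0)<0$.

Exchanging the two copies leaves $ww'$ and $\tau+\tau'$ unchanged. The first two cases therefore contribute $cQ$ and $-\delta Q$, where
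$$Q=\mathbb E\big[ww'\,\Gamma_{\tau+\tau'}(0,J-J')\,\mathbb I\{J>J'\}\big]\ge0.$$
By the monotonicity of $\Gamma$, and by (9) applied conditionally on $\tau'$,
$$Q\le\mathbb E[w\,\Gamma_{\tau+\tau'}(0,J)]\le A/\delta.$$
Since $c\le1$ and $\delta\le1$, we conclude that
$$Z\le A+(c-\delta)Q\le A+(1-\delta)\frac A\delta=\frac A\delta.$$
By (7), $g_0\ge0$. This proves $(H_0)$ and completes the proof of Theorem 4.1. ∎
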